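# Agnostically learning halfspaces with no distributional assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast agnostic learners for halfspaces rely on assumptions about the distribution of examples. Rubinfeld and Vasilyan showed how to test such assumptions, and pointed out that without them no algorithm with run-time $2^{o(n)}$ was known.

We remove the assumptions. For all fixed $\alpha,\epsilon>0$, we learn halfspaces in $n$ dimensions to error $\mathrm{opt}+\epsilon$, under every distribution on rational points of bit-length $B$, in time $\exp(n^{1/2+\alpha}\log^{O(1)}B)$. The same holds for arbitrary functions of constantly many halfspaces. The best published bound we know of is $2^{O(n/\log\log n)}$, and it applies only to the Boolean cube.

The proof breaks an arbitrary distribution into subexponentially many pieces on which the unknown linear form is anti-concentrated. Polynomial regression then succeeds on these pieces.

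## 1. Introduction.

### 1.1 Motivation.

An agnostic learner must nearly match the best function in a class, however the labels were produced. For halfspaces this takes time $n^{O_\epsilon(1)}$ if the examples are Gaussian or uniform on the cube [KKMS08]. Rubinfeld and Vasilyan [RV23] observed that such a guarantee is only as reliable as its assumption, and they introduced testers that certify that the learner will succeed. But when the tester rejects, the user is left with no hypothesis.

Can one learn on *every* distribution? As [RV23] note, decades of work had produced no $2^{o(n)}$ algorithm for this task. This was one of their reasons for making assumptions at all. Recently, Esfandiari and Hajiaghayi [EH26] obtained run-time $2^{O(n/\log\log n)}$ on the Boolean cube.

We obtain run-time $2^{O(n^{1/2+\alpha})}$, for every fixed $\alpha>0$, whenever examples have polynomial bit-length, or even bit-length $2^{n^{o(1)}}$ (Theorem 3). Nothing is assumed about the distribution, the labels, the margin or the weights. This has two consequences for the questions of [RV23].

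- Paired with a tester that always accepts, our learner is a tester-learner pair for **every** distributional assumption on such examples. So the $2^{\Omega(n)}$ lower bounds of [RV23] for convex sets and monotone functions have no analogue for halfspaces.
- In the same time, one can distinguish two equal unknown distributions from two that differ by $\epsilon$ on some halfspace. Label each example by its source, run the learner, and estimate its error.

### 1.2 Our techniques.

| Examples | Labels | Class | Run-time for fixed $\epsilon$ |
|---|---|---|---|
| Gaussian or uniform, tested | arbitrary | halfspaces | $n^{O(1)}$ [RV23] |
| any, in $\mathbb R^n$ | noiseless | functions of $k$ halfspaces | $2^{\sqrt n(\log n)^{O(k)}}$ [APS26] |
| any, in $\{0,1\}^n$ | arbitrary | disjunctions | $2^{\tilde O(n^{1/3})}$ [DKR25] |
| any, in $\{0,1\}^n$ | arbitrary | intersections of two halfspaces | $2^{O(n/\log\log n)}$ [EH26] |
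| any, of polynomial bit-length | arbitrary | functions of $O(1)$ halfspaces | $2^{O(n^{1/2+\alpha})}$ (this paper) |

*Table 1: Our algorithm and relevant previous work.*

**Guided decompositions.** Let $\mathrm{sign}(Z)$, with $Z=w\cdot x$, be the best halfspace. If $Z$ is anti-concentrated at the scale of its standard deviation, then a polynomial of degree $O(\sqrt n)$ approximates it. We show that a guide who knows $w$ can split any distribution into such pieces, using about $\sqrt n$ bits to reach a typical piece. The learner guesses these bits.

**A failure of anti-concentration can be repaired.** The guide slowly tilts the distribution in direction $w$, and then tilts it back. Whenever $Z$ becomes skewed, he can cheaply point out directions correlated with $w$. Conditioning on them lowers the variance of $Z$. If the variance does not drop, then $Z$ has nearly the moment generating function of a Gaussian, so it was anti-concentrated to begin with.

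**Crossing many scales at once.** The values of $|Z|$ may spread over polynomially many dyadic scales, and we cannot pay $\sqrt n$ for each one. This is the main difficulty. We build a few partitions of the data that do not depend on $w$. If one of them carries much information about the scale of $Z$, we condition on it. This cannot happen often, because the scale has entropy $O(\log nB)$.

Otherwise, the points where $|Z|$ is large dominate the variance in only about $\sqrt n$ directions, and the guide can describe these directions once and for all. A linear-algebraic iteration then descends through all the scales. Its cost at a scale is essentially proportional to the probability of that scale, so the whole descent costs about $\sqrt n$.

### 1.3 Comments on the result.

**What is not proved.** The accuracy $\epsilon$ is a constant, and we do not track the dependence on it. We do not cover real inputs of unbounded precision. The learner is improper.

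**Why the exponent $1/2$?** We prove no lower bound. However, a random projection takes halfspaces of margin $\gamma$ to dimension $O(1/\gamma^2)$. An exponent below $1/2$ would therefore improve the $2^{\tilde O(1/\gamma)}$ bound of [SSS11].

### 1.4 Related work.

**Learning halfspaces.** Pointwise polynomial approximation cannot give our result, since majority has approximate degree $\Omega(n)$ [Pat92]. Our features depend on the data, as they do in the learner of [DKR25] for disjunctions. Guessing a Gaussian vector correlated with $w$ is central to [APS26]. The same device underlies Rothvoss's proof [Rot14] of Lovett's bound on communication in terms of rank [Lov16]; see also [BKS17].

**Tools.** Our tilts are a controlled form of Eldan's stochastic localization [Eld13]. Conditioning until little information remains is in the spirit of correlation rounding [RT12]. Our splits resemble the filters of robust statistics [DKK+16]. Inferring that many points are small from a few small points is related to [KLMZ17].

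## 2. Preliminaries.

### 2.1 Standard definitions.

Let $\mathcal F_k$ be the class of all Boolean functions of $k$ halfspaces. An algorithm *agnostically learns* $\mathcal F_k$ if, from i.i.d. labeled examples, it outputs with probability $0.9$ a hypothesis of error at most $\mathrm{opt}+\epsilon$. Here $\mathrm{opt}$ is the least error of a function in $\mathcal F_k$.

We fix $\alpha,\epsilon,k$, let all constants depend on them, and assume that $nB$ is large. We write $\mathrm{poly}$ for $(nB)^{O(1)}$, and $\tilde O$ hides powers of $\log(nB)$. A number in $(0,1)$ is *mild* if its inverse is $\tilde O(1)$. Put
$$T=\sqrt n,\qquad \ell=\lceil 1/(2\alpha)\rceil,\qquad \kappa_j=T^{j/\ell},\qquad D=\kappa_1T\le n^{1/2+\alpha}.$$

We count arithmetic operations, and treat Gaussian sampling, exponentials, eigendecompositions and semidefinite programming as exact polynomial-time steps.

Replace an example $x$ with common denominator $q$ by $(qx,q,1)$. After renaming $n$ and $B$, points lie in $\mathbb Z^n$, have $B$-bit entries, and have last coordinate $1$. By Cramer's rule, on any finite set of points a halfspace equals $\mathrm{sign}(Z)$, where $Z=w\cdot x$ and $1\le |Z|\le 2^{\mathrm{poly}}$. The *scale* $Q=\lfloor\log_2|Z|\rfloor$ therefore has entropy $O(\log nB)$.

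A random vector $\xi$ is *isotropic* if $\mathbb E\xi\xi^\top=I$. When the vector is clear, we write $\Sigma(a)=\mathbb E[a\,\xi\xi^\top]$ for a function $a$, and $\Sigma(A)=\Sigma(1_A)$ for a set $A$. Binary entropy is denoted $\mathrm{Ent}(p)$.

### 2.2 New definition: guided protocols.

**Definition 1.** Let $\mu$ be a public distribution with finite support. Alice holds $x\sim\mu$ and Bob holds $w$. A *guided protocol* is a sequence of messages. Given the earlier messages, each one has a *true law* $K_{x,w}$ and a *blind law* $K_x$, which does not involve $w$.

The *state* is the conditional law of $x$ given the messages, under the true laws. The final state must be computable from $\mu$ and the messages alone. The *cost* is
$$I(x;\text{messages})+\mathbb E\sum \mathrm{KL}(K_{x,w}\,\|\,K_x).$$
A *blind run* draws $x\sim\mu$ and then draws every message from its blind law.

Expected costs add when protocols are run in succession. Public coins are free. A message of Alice does not depend on $w$, and costs at most its entropy.

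A message of Bob does not depend on $x$, so it leaves the state unchanged. We say that Bob *names* whatever can be computed from such messages. Choosing among $K$ options costs him $\log K$. Bob is computationally unbounded. If a procedure without Alice succeeds with probability $p$, he can have it repeated until it succeeds, at expected cost $(\text{cost}+1)/p$.

**Definition 2.** Let $\mu$ be a state, and let $\sigma$ be the standard deviation of $Z$ under it. Let $R=\mathrm{poly}$ be as in Fact 6 below.

- $\mu$ is *terminal* if $\mu(|Z|\le\epsilon\sigma)\le\epsilon$.
- $\mu$ is *clean* if every linear form is bounded on the support by $R$ times its $L^2(\mu)$ norm.
- $\mu$ is *round* if it comes with a public isotropic vector $X=Ax/\chi(x)$, of dimension at most $n$, with $|X|^2\le 2n$. Here $A$ is linear and injective on the span of the support, and $1\le\chi\le\mathrm{poly}$.

## 3. A learner for halfspaces under every distribution.

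The learner builds its features from blind runs of a *main protocol*, which is given in Section 6.

**Learning algorithm.** Let $N_1$ and then $N_2$ be sufficiently large numbers of the form $\exp(\tilde O(D))$.

1. Draw $N_2$ labeled and $N_2-1$ unlabeled examples. To classify a point, let $\mu$ be the empirical distribution of this point and these examples.
2. Repeat $N_1$ times. Make $k$ independent blind runs of the main protocol on $\mu$, cut off after $\mathrm{poly}$ messages. If all finish, with final states $\mu_1,\dots,\mu_k$, add all features $\prod_i(\mu_i/\mu)\phi_i$. Each $\phi_i$ is either $1$, or a monomial of degree $O(\sqrt n)$ restricted to the *core* of $\mu_i$. The core consists of the points within Mahalanobis distance $\sqrt{n/\epsilon}$ of the mean.
3. Run $L_1$ regression on the labeled examples over the span of the features. Classify the point using the best threshold of the resulting function.

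With the examples and coins fixed, this is a hypothesis. We produce $O(1)$ of them and keep the best on fresh data.

**Theorem 3 (Agnostic learning with no distributional assumption).** *For all fixed $\alpha,\epsilon>0$ and $k$ there is a constant $C$ such that $\mathcal F_k$ can be agnostically learned, under every distribution on points of $\mathbb Q^n$ of bit-length at most $B\ge2$, with*
$$\exp\!\big(O(n^{1/2+\alpha}\log^CB)\big)$$
*samples and run-time.*

The proof rests on two lemmas.

**Lemma 4 (Variance reduction lemma).** *There is a constant $c>0$ with the following property. From any clean state that is not terminal, a protocol of cost $\tilde O(T)$ leads to a state whose standard deviation $\sigma'$ satisfies $\mathbb E\sigma'\le(1-c)\sigma$.*

**Lemma 5 (Scale lemma).** *There is a mild $\delta_0$ with the following property. Let $\mu$ be round, and let $\theta$ be the largest power of two with $\mu(|Z|\ge\theta)\ge\delta_0$. After messages of cost $O(1)$ that leave the state unchanged, Bob can bring about one of two outcomes.*

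1. *For some $\kappa\ge1$, Alice sends a message of entropy $\tilde O(\kappa)$ whose mutual information with $Q$ is at least $\kappa/T$.*
2. *At cost $\tilde O(D)$, Bob names a function $\omega$ with values in $[0,1]$ such that $\mathbb E\omega\ge0.9$ and $\mathbb E[\omega Z^2]\le\mathrm{poly}\cdot\theta^2$.*

## 4. Technical preliminaries.

**Fact 6 (Dunagan and Vempala [DV04]).** *There is $R=\mathrm{poly}$ such that every distribution on $B$-bit points of $\mathbb Z^n$ has a set $S$ of mass at least $1/2$ with $\max_{x\in S}(y\cdot x)^2\le R^2\,\mathbb E[(y\cdot x)^21_S]$ for all $y$.*

Repeatedly deleting points that violate the inequality finds the largest such set.

**Proposition 7.** *Any state can be made clean, or round, at cost $\tilde O(1)$.*

*Proof.* For the first claim, Alice says whether $x\in S$. If not, we repeat with the new state.

For the second, let $Ax\in\mathbb R^r$ be isotropic under $\mu(\cdot\mid S)$, and put $\chi=\max(1,|Ax|/\sqrt r)\le R$. Alice accepts with probability $1_S\chi^2/R^2$. Upon acceptance, the vector $X=\sqrt{\mathbb E[\chi^2\mid S]}\,Ax/\chi$ is isotropic, and $|X|^2\le2r$. Otherwise we repeat. The number of repetitions has mean at most $2R^2$, so its entropy is $O(\log R)$. ∎

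We also use the following standard facts.

- **(F1) Matrix Chernoff bound [Tro15].** Let $W\succeq0$ be a random $r\times r$ matrix with $W\preceq b(\mathbb EW+S)$, where $S\succeq0$ is fixed. The average $\bar W$ of at least $8(b+1)\log(r/p)$ independent copies satisfies $\mathbb EW\preceq2\bar W+S$ with probability at least $1-p$.
- **(F2) Gaussian series [Tro15].** For symmetric $r\times r$ matrices $M_i$ and independent standard Gaussians $g_i$, we have $\mathbb E\|\sum g_iM_i\|\le(2\log(2r)\|\sum M_i^2\|)^{1/2}$.
- **(F3) Monotonicity of relative entropy [Lin75].** For positive semidefinite matrices, put $\mathcal D(S'\|S)=\mathrm{tr}(S'\log S'-S'\log S-S'+S)$. If $O_i\succeq0$ and $\sum O_i\preceq I$, then $\mathcal D(S'\|S)\ge\sum_i(\sqrt{\mathrm{tr}\,O_iS'}-\sqrt{\mathrm{tr}\,O_iS})^2$.
- **(F4) Continuity theorem [Cur42].** Measures on $\mathbb R$ whose moment generating functions tend to $e^{\lambda^2/2}$ on $[-1,1]$ have distribution functions that tend uniformly to that of $N(0,1)$.
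- **(F5)** Every event $E$ satisfies $P(E)\log(1/P'(E))\le\mathrm{KL}(P\|P')+1$.

## 5. Proving the two main lemmas.

Throughout this section, random vectors have dimension $r\le n$ and norm at most $\mathrm{poly}$, and $\tau^{\pm1}\le\mathrm{poly}$.

### 5.1 Propositions useful for proving both lemmas.

Call $\xi$ *$\tau$-balanced* if $\mathrm{Var}(\xi^\top A\xi)\le\|A\|_F^2/\tau$ for all symmetric $A$. This is an eigenvalue condition, so it can be checked. For an event $E$ of probability $p$, put $N_E=\mathbb E[(1_E-p)\xi\xi^\top]$. If $\xi$ is $\tau$-balanced, then Cauchy–Schwarz gives
$$\|N_E\|_F^2\le p/\tau.\tag{1}$$

**Proposition 8.** *If $\xi$ is not $\tau$-balanced, one can compute an event $E$ with $1/\mathrm{poly}\le p\le1/2$ and $\mathrm{Ent}(p)\le\tilde O(\tau)\|N_E\|_F^2$.*

*Proof.* Let $q=\xi^\top A\xi$ have variance $v>1/\tau$, where $\|A\|_F=1$. Then $v=\int\mathrm{Cov}(1_{q>t},q)\,dt$. Let $p_t$ be the smaller of $\Pr[q>t]$ and $\Pr[q\le t]$.

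Since $|q|\le\mathrm{poly}$, thresholds with $p_t$ below a suitable $1/\mathrm{poly}$ contribute at most $v/2$. Chebyshev's inequality gives $\int\sqrt{p_t}\,dt=\tilde O(\sqrt v)$. So some remaining threshold has covariance at least $\sqrt{p_tv}/\tilde O(1)$. This covariance is at most $\|N_E\|_F$, where $E$ is the less likely side. ∎

**Regularized coordinates.** Let $\xi$ be isotropic under $\mu$, and let $Y=e\cdot\xi$ with $|e|=1$. Fix a sufficiently small $\rho=1/\mathrm{poly}$. For another distribution $\pi$ on the support, let $C_\pi=\mathrm{Cov}_\pi(\xi)+\rho I$, and define
$$\zeta=C_\pi^{-1/2}(\xi-\mathbb E_\pi\xi),\quad z=C_\pi^{1/2}e,\quad M=\mathbb E_\pi[(z\cdot\zeta)\zeta\zeta^\top],\quad \Psi(\pi)=\log\det C_\pi .$$
Then $Y-\mathbb E_\pi Y=z\cdot\zeta$ and $|z|^2=\mathrm{Var}_\pi Y+\rho$. We record three properties.

**(a)** The function $\Psi$ is concave, so conditioning does not raise its expectation. Also $\Psi(\mu)\le r$ and $\Psi\ge r\log\rho$. For any $\pi'$,
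$$\Psi(\pi')-\Psi(\pi)\le\log\det\big(I+\mathbb E_{\pi'}\zeta\zeta^\top-\mathbb E_\pi\zeta\zeta^\top\big)\le\mathbb E_{\pi'}|\zeta|^2-\mathbb E_\pi|\zeta|^2.\tag{2}$$

**(b)** If $\zeta$ is not $\tau$-balanced, a *split* conditions $\pi$ on whether the event of Proposition 8 occurs. Apply (2) to both outcomes. On the likelier one, use $\log(1+y)\le y-y^2/4$ for $|y|\le1$. The linear terms cancel, so the expected $\Psi$ drops by at least $\|N_E\|_F^2/4\ge\mathrm{Ent}(p)/\tilde O(\tau)$.

**(c)** Suppose $|z|\le3$, and let $y$ be a unit vector with $y\cdot z\ge\rho^{1/4}$. Conditioning on a message that determines $y\cdot\zeta$ to within $\rho$ lowers the expected variance of $Y$ by at least $(y\cdot z)^2/2$. Indeed, $G=\mathbb E_\pi\zeta\zeta^\top\preceq I$ satisfies $|z-Gz|^2\le z^\top(I-G)z=\rho$. So $y\cdot\zeta$ has variance at most $1$, and its covariance with $Y$ is at least $y\cdot z-\sqrt\rho$.

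Let $P_H$ project onto the eigenvectors of $M$ whose eigenvalues have absolute value at least $H$.

**Proposition 9.** *Let $\zeta$ be $\tau$-balanced and $|z|\le3$. Then $\|M\|_F\le3/\sqrt\tau$. For $H>0$ and $0<\vartheta\le1/2$, Bob can name, at cost $\tilde O(1+1/(\tau H^2\vartheta^2))$, a subspace $F$ of dimension $O(1/(\tau H^2))$ with*
$$\|(I-P_F)M\|\le H,\qquad\|P_H(I-P_F)\|\le\vartheta.$$

*Proof.* Put $M(y)=\mathbb E_\pi[(y\cdot\zeta)\zeta\zeta^\top]$. Since $\zeta$ is centered and balanced, $\|M(y)\|_F^2\le|y|^2/\tau$. By the symmetry of third moments, $y^\top\sum_iM(e_i)^2y=\|M(y)\|_F^2$.

Bob sends $g\sim N(az,I)$, with blind law $N(0,I)$, at cost $O(a^2)$. By (F2), for a suitable $a=\tilde O(1/(\sqrt\tau H\vartheta))$, the matrix $\hat M=M(g)/a$ satisfies $\|\hat M-M\|\le\vartheta H/2$ with probability at least $1/2$. He repeats until it does.

Let $F$ be spanned by the eigenvectors of $\hat M$ with eigenvalues at least $H/2$ in absolute value. Weyl's inequality bounds $\dim F$, and the first norm bound is immediate. For the second, $u=\|P_H(I-P_F)\|$ satisfies
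$$Hu\le\|P_HM(I-P_F)\|\le\vartheta H/2+uH/2.\qquad∎$$

### 5.2 Proof of the variance reduction lemma (Lemma 4).

Choose affine coordinates in which $x$ becomes a centered isotropic vector $\xi$. Since the state is clean, $|\xi|\le R$. Write $(Z-\mathbb EZ)/\sigma=Y=e\cdot\xi$.

Let $\varepsilon_0$ be a small constant, and put $\gamma=\varepsilon_0/12$ and $\tau=1/T$. A parameter $\lambda$ will travel along $0\to1\to-1\to1\to0$ in $J=6/\beta$ increments $\pm\beta$, where $\beta=1/\mathrm{poly}$ is sufficiently small. Put $s=\tau/J$.

**The protocol.** Let $\mu_t$ be the state after $t$ steps. It may depend on $w$, but $\pi_t\propto \exp(\lambda_tY)\mu_t$ will be public. Take regularized coordinates for $\pi_t$, and make the first of these moves that applies.

- *Split.* If $\zeta$ is not $\tau$-balanced, Alice says whether $x$ lies in the event of Proposition 8.
- *Probe.* Suppose that the third central moment $z^\top Mz$ of $Y$ exceeds $\gamma$ in absolute value. Grouping the eigenvalues of $M$ dyadically gives a power of two $H\le 3/\sqrt\tau$ with $\Delta:=|P_Hz|^2\ge1/\tilde O(H)$. Bob applies Proposition 9 with a power of two $\vartheta\in[\sqrt\Delta/20,\sqrt\Delta/10]$, so that $|P_Fz|\ge\sqrt\Delta/2$. Alice sends $P_F\zeta$ to within $\rho$. The probe costs $\tilde O(1/(\tau H^2\Delta))=\tilde O(\Delta T)$.
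- *Tilt.* Let $b=\pm\beta$ be the next increment of $\lambda$. The message $g$ has true law $N(s\xi+be,sI)$ and blind law $N(s\xi,sI)$.

As a function of $x$, the likelihood of a tilt message is proportional to $\exp(g\cdot\xi-s|\xi|^2/2-bY)$. Hence $\pi_{t+1}\propto\pi_t\exp(g\cdot\xi-s|\xi|^2/2)$ is public. All tilts together carry information at most $\tau r/2$, and their KL terms sum to $J\beta^2/(2s)=18/\tau$.

The run is *complete* when $\lambda$ finishes its path. Then $\mu_t=\pi_t$. Bob stops earlier in any of three cases:

- the sum of $\Delta$ over probes exceeds $1/\varepsilon_0$;
- the sum of $\log(1/\pi_t(\text{answer}))$ over splits exceeds a budget of $\tilde O(T)$;
- the quantity $U_t$ defined below reaches $3$.

After an early stop, one more tilt, with $b=-\lambda_t$ and $s=\tau$, makes the state public.

The budgets bound the cost of probes and splits by $\tilde O(T)$, and the number of steps by $\mathrm{poly}$. Bob signals only probes and stops. Giving these signals blind probability $1/\mathrm{poly}$ makes each cost $\tilde O(1)$. So the total cost is $\tilde O(T)$.

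**An auxiliary law.** Let $\pi_t^+\propto\exp((\lambda_{t+1}-\lambda_t)Y)\pi_t$. Let $\tilde P$ be the law of the messages when Alice's point is redrawn from $\pi_t^+$ at each step. Then $\tilde{\mathbb E}[\pi_{t+1}\mid\text{past}]=\pi_t^+$.

The one-step likelihood ratio of $\tilde P$ to the true law is $\mathbb E_{\mu_{t+1}}\exp(\lambda_{t+1}Y)/\mathbb E_{\mu_t}\exp(\lambda_{t+1}Y)$. Multiplying these ratios shows that every event $G$ determined at a stopping time $t$ satisfies
$$\mathbb E[1_G\exp(\lambda_tY)]=\tilde{\mathbb E}[1_GK_t],\qquad K_t=\prod_{i<t}\mathbb E_{\pi_i}\exp((\lambda_{i+1}-\lambda_i)Y).\tag{3}$$

Let $m_t,v_t$ be the mean and variance of $Y$ under $\pi_t$, and let $m_t^+,v_t^+$ be those under $\pi_t^+$. Define
$$\hat m_t=m_t-\sum_{i<t}(m_i^+-m_i),\qquad\hat v_t=v_t-\sum_{i<t}(v_i^+-v_i),\qquad U_t=\hat v_t+\hat m_t^2.$$
By the law of total variance, $\hat m_t$ and $U_t$ are $\tilde P$-martingales, and $\hat v_t$ is a supermartingale.

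At a tilt, the increment of $\log K_t$ and the differences $m_t^+-m_t$ and $v_t^+-v_t$ equal $b$ times the first, second and third cumulants of $Y$, up to errors $\beta^2\mathrm{poly}$. The third cumulant is then at most $\gamma$ in absolute value, so $|\hat v_t-v_t|\le\varepsilon_0$. Before the stop we therefore have $v_t\le4$, $|z|\le3$ and $|m_t|=O(1)$. Hence $|\log K_t|=O(1)$ up to the stop.

Under $\tilde P$, the budgets are exceeded with probability $O(\varepsilon_0)$. Indeed, by (c) a probe lowers the expected $\hat v_t$ by at least $\Delta/8$, so $\tilde{\mathbb E}\sum\Delta=O(1)$. By (2) and balance, a tilt raises the expected $\Psi$ by $O(\beta\sqrt{r/\tau})$. By (b), the expected sum over splits is then $\tilde O(\tau r+\sqrt{\tau r})=\tilde O(T)$. Markov's inequality applies to both sums.

**Either the variance drops or $Y$ is nearly Gaussian.** A star denotes the value at the stop. Suppose first that $\tilde{\mathbb E}[(1-v_*)_+1_{\rm complete}]\ge\varepsilon_0$. By (3) with $\lambda=0$, the ratio $u=\sigma'/\sigma$ satisfies $\mathbb E(1-u^2)_+=\Omega(\varepsilon_0)$. Since $\mathbb Eu^2\le1$,
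$$2-2\mathbb Eu\ge\mathbb E(1-u)^2=\Omega(\varepsilon_0^2).$$
This is the claim of the lemma.

Suppose instead that the expectation is below $\varepsilon_0$. The process
$$S_t=|1-\hat v_t|+\hat m_t^2=2(1-\hat v_t)_++U_t-1$$
is a nonnegative submartingale. Since $\tilde{\mathbb E}U_*=1$, its final mean equals the mean of $2(1-\hat v_*)_++1-U_*$. This last variable is at most $2\varepsilon_0$ when $U_*\ge3$, and it is always at most $3(1-\hat v_*)_+$. Thus $\tilde{\mathbb E}S_*=O(\varepsilon_0)$.

Let $G_j$ be the event that the $j$th tilt takes place and that $S_t\le\sqrt{\varepsilon_0}$ until then. Doob's inequality gives $\tilde P(G_j)=1-O(\sqrt{\varepsilon_0})$. On $G_j$ we have $m_t=\lambda_t+O(\varepsilon_0^{1/4})$ throughout, so $\log K_t=\lambda_t^2/2+O(\varepsilon_0^{1/4})$. By (3), the value $\lambda$ reached by the $j$th tilt satisfies
$$\mathbb E[1_{G_j}\exp(\lambda Y)]=\exp(\lambda^2/2)+O(\varepsilon_0^{1/4}).$$

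Every grid point of $[-1,1]$ is visited at some $j\le J/2$ and at some $j\ge J/2$. The events $G_j$ decrease. So the same estimate holds with the single event $G_{J/2}$ at all grid points, and by continuity on all of $[-1,1]$.

By (F4), for small $\varepsilon_0$ every interval of length $2\epsilon$ then contains $Y$ with probability at most $\epsilon$. The state was terminal, which is a contradiction. ∎

### 5.3 Proof of the scale lemma (Lemma 5).

We first show how Bob can describe the directions in which a small set carries much variance. Write $\|e\|_A^2=\mathbb E[(e\cdot\xi)^21_A]$.

#### 5.3.1 Shrinking a heavy direction.

**Proposition 10.** *For every mild $\eta$ there are mild $\eta',\delta_1$ with the following property. Let $\xi\in\mathbb R^r$ be isotropic under $\mu$, and let $\tau\le1$. Suppose $\mu(A)\le m\le\delta_1$, and let $e$ be a unit vector with $\|e\|_A^2\ge\eta$. At cost $\tilde O(1+m/\tau)$, Bob can name a distribution $\pi$ with*
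$$\mathrm{KL}(\pi\|\mu)=\tilde O(1+\tau r),\qquad\mathrm{Var}_\pi(e\cdot\xi)\le1-\eta'.$$

*Proof.* Let $Y=e\cdot\xi$. After possibly negating $e$, there is a power of two $h\ge\sqrt{\eta/(8m)}$ such that $A^*=\{h\le Y<2h\}$ satisfies $h^2\mu(A^*)\ge\eta_1$, where $\eta_1=\eta/O(\log nB)$. Bob names $h$. Put
$$\Lambda=\frac{100}{h\eta_1},\qquad\varepsilon_0=\frac{\eta_1^2}{3000},\qquad\gamma=\frac{\varepsilon_0}{6\Lambda}.$$
For small $\delta_1$ we have $\gamma\ge7$, $h\ge4$ and $\Lambda\le1$. Let $J=\mathrm{poly}$ be large, and put $\beta=\Lambda/J$ and $s=\tau/J$.

Start from $\pi=\mu$. Alice takes no part: the outcome of each conditioning is drawn from $\pi$ with public coins. Repeat the following at most $J$ times.

1. Split until $\zeta$ is $\tau$-balanced. If now $\mathbb E_\pi Y^2>4$, stop.
2. Let $p=\mathbb E_\pi[\zeta\log(\pi/\mu)]$, a public vector. Let $u$ be the component of $Mz$ orthogonal to $p$. Obtain $y$ from $z$ by projecting out $p$, and also $u$ if $|u|>\gamma$.
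3. If $|z-y|^2>\eta_1/16$, make a *final probe* and stop. Bob applies Proposition 9 with $H\approx\gamma\sqrt{\eta_1}/100$ (rounded down) and $\vartheta=1/2$. The unit vector along $z-y$ is within $3H/\gamma$ of $F+\mathbb Rp$. So he can name a unit vector $y'$ in that subspace with $y'\cdot z\ge\sqrt{\eta_1}/8$. Condition on $y'\cdot\zeta$ to within $\rho$.
4. Otherwise Bob sends independent signs $g_1,\dots,g_r$ with $\mathbb Eg=\beta y/\sqrt s$. Their blind law is uniform. Replace $\pi$ by $(1+\sqrt s\,g\cdot\zeta)\pi$.

All signs together cost $O(\Lambda^2/\tau)$. The final probe and the stop signal cost $\tilde O(1+1/(\tau\gamma^2))$. Both are $\tilde O(1+m/\tau)$.

Since $y\cdot p=0$, step 4 raises the expected $\mathrm{KL}(\pi\|\mu)$ by at most $sr$. By (2), it raises the expected $\Psi$ by at most $3\beta\sqrt{r/\tau}$. Conditioning raises the expected KL by the entropy of the outcome. By (b), the final expected KL is therefore $\tilde O(1+\tau r)$.

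Let $U$ and $v$ be the final second moment and variance of $Y$. Step 4 raises the expected second moment by at most $\beta(|y\cdot Mz|+20)\le6\beta\gamma$. Thus $\mathbb EU\le1+\varepsilon_0$.

We claim that $\mathbb E(1-v)_+>\varepsilon_0$. Suppose not. Then $\mathbb E[U1_{U>4}]\le3\varepsilon_0$ and $\mathbb E(U-v)\le2\varepsilon_0$. By (c), the final probe then has probability at most $256\varepsilon_0/\eta_1$.

Now follow $a=h^2\pi(A^*)\le\mathbb E_\pi Y^2$. It starts at $\eta_1$ or more, and conditioning preserves its expectation. The runs that stop in steps 1 and 3 carry away at most $3\varepsilon_0+1024\varepsilon_0/\eta_1\le\eta_1/2$ of that expectation. Step 4 adds, in expectation,
$$\beta h^2\,\mathbb E_\pi[1_{A^*}\,y\cdot\zeta]\ge\beta\big(a(h-2)-h\sqrt{a\eta_1}/4\big)\ge\beta h\,(a/4-\eta_1/16).$$
By induction, the surviving runs always carry at least $\eta_1/2$, and each repetition adds at least $\beta h\eta_1/16$. Just before the last step 4 they would carry more than $6$. This is impossible, because $a\le4$ on these runs.

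So $v\le1-\varepsilon_0/2$ with probability at least $\varepsilon_0/2$. By Markov's inequality, the KL bound also holds with probability at least $\varepsilon_0/4$. Bob repeats until both hold. ∎

#### 5.3.2 The second moments of a small set.

Call $\pi$ a *witness* if $\mathrm{Cov}_\pi(\xi)$ has at least $1+(1+\mathrm{KL}(\pi\|\mu))/\tau$ eigenvalues that are at most $1-\eta'/2$. Here $\eta'$ is the mild number that Proposition 10 supplies in the next proof.

**Proposition 11.** *For every mild $\eta$ there is a mild $\delta_1$ with the following property. Let $\xi$ be isotropic and $\tau$-balanced, and let $m=\mu(A)\le\delta_1$. At cost $\tilde O(m/\tau)$, Bob can name either a witness, or a projection $\Pi$ of rank $\tilde O(m/\tau)$ with $\Sigma(A)\preceq\eta I+\Pi$. If $m\le\eta^2\tau/4$, then $\Pi=0$ works and no message is needed.*

*Proof.* The last claim follows from (1). So assume $m>\eta^2\tau/4$, which for small $\delta_1$ implies $\tau\le1$. Bob names $m$ up to a factor of two. Put $\eta_0=\eta/(2000(\log_2n+2)^2)$.

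**Step 1: a correlated subspace.** Let $V$ be a public subspace, and let $e\in V$ be a unit vector with $\|e\|_A^2\ge\eta_0$. There is a mild $\eta_2$ such that, for any mild $\vartheta$, Bob can name at cost $\tilde O(m/\tau)$ a witness or a subspace $U\subseteq V$ with
$$|P_Ue|^2\ge\eta_2,\qquad\dim U\le\vartheta\dim V+\tilde O(m/\tau).$$

Suppose first that $\dim V$ exceeds a suitable $\tilde O(1/\tau)$. Apply Proposition 10 to $P_V\xi$, with $\eta_0$ in place of $\eta$ and a small mild multiple of $\tau$ in place of $\tau$. Let $U$ be spanned by the eigenvectors of $\mathrm{Cov}_\pi(P_V\xi)$ in $V$ with eigenvalues at most $1-\eta'/2$. Then $|P_Ue|^2\ge\eta'/2$. Unless $\pi$ is a witness, interlacing gives $\dim U\le\vartheta\dim V$.

Otherwise, let $O=\{|P_V\xi|^2>D_1\}$, where $D_1=\tilde O(1/\tau)$ is large enough. Then $\mu(O)\le\dim V/D_1\le\eta_0/8$. If $\|e\|_O^2\ge\eta_0/2$, take the eigenvectors of $P_V\Sigma(O)P_V$ with eigenvalues above $\eta_0/4$. They capture at least $\eta_0/4$ of $|e|^2$. By (1), there are at most $64\mu(O)/(\tau\eta_0^2)\le\vartheta\dim V$ of them.

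In the remaining case, $v=\mathbb E[1_{A\setminus O}(e\cdot\xi)P_V\xi]$ satisfies $|v|\le1$ and $v\cdot e\ge\eta_0/2$. Bob sends $K=\lceil100mD_1/\eta_0^2\rceil$ samples from $A\setminus O$. Their blind law is $\mu$, so each costs $\tilde O(1)$. The empirical estimate of $v$ has mean squared error at most $mD_1/K$. So with probability at least $1/2$, the span $U$ of the projected samples has $|P_Ue|\ge\eta_0/8$.

**Step 2: approximating one vector.** For any unit vector $e$, Bob can name $\hat e$ with $|\hat e|\le2$ and $\|e-\hat e\|_A^2\le\eta/2000$, unless a witness appears.

Start with $V$ the whole space and $V'=0$. While $\|e-P_{V'}e\|_A^2>\eta_0$, apply Step 1 to the normalized residual and add $U$ to $V'$. Each application multiplies the squared residual by at most $1-\eta_2$, so there are $\tilde O(1)$ applications. For small $\vartheta$ we get $\dim V'\le\dim V/4+\tilde O(m/\tau)$.

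Replace $(V,e)$ by $(V',P_{V'}e)$ and repeat. After at most $\log_2n+1$ levels the dimension is $\tilde O(m/\tau)$, and Bob names the vector directly, to within $\sqrt{\eta_0}$. Each level adds an error of at most $\sqrt{\eta_0}$.

**Step 3: erasing.** We grow a public set $E$, initially empty, until $G=\Sigma(A\setminus E)$ has norm at most $\eta/2$. Suppose its norm is larger. Put $q=\lceil\log_2n\rceil+1$ and $C=G^{q-1}/\mathrm{tr}\,G^{q-1}$. Hölder's inequality gives $\mathrm{tr}(CG)\ge\|G\|/2\ge\eta/4$.

Let $e=\sum_i\pm\sqrt{c_i}\,v_i$, with random signs, where $(c_i,v_i)$ are the eigenpairs of $C$. Bob names $\hat e$ by Step 2. We add to $E$ the set $\{(\hat e\cdot\xi)^2\ge t\}$, where $t=\eta/(64m)$. This set has mass at most $256m/\eta$.

Fix a point with $\xi^\top C\xi\ge8t$. By the Paley–Zygmund inequality, $(e\cdot\xi)^2\ge\xi^\top C\xi/2$ with probability at least $1/12$. When this happens, either the point is added to $E$, or $((e-\hat e)\cdot\xi)^2\ge\xi^\top C\xi/8$. Hence the new matrix $G'$ satisfies
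$$\mathbb E\,\mathrm{tr}\,C(G-G')\ge\frac{\mathrm{tr}(CG)-8tm}{12}-\frac{8\eta}{2000}\ge\frac{\mathrm{tr}(CG)}{40}.$$
With constant probability the decrease is at least $\mathrm{tr}(CG)/80$, and Bob keeps only such attempts.

Jensen's inequality in an eigenbasis of $G'\preceq G$ gives $\mathrm{tr}\,G'^q\le\mathrm{tr}(G'G^{q-1})$. So $\mathrm{tr}\,G^q$ falls by a constant factor, and $\tilde O(1)$ rounds suffice. At the end, $\mu(E)=\tilde O(m)\le\eta/4$. Let $\Pi$ project onto the eigenvectors of $\Sigma(E)$ with eigenvalues above $\eta/2$. Its rank is $\tilde O(m/\tau)$ by (1), and $\Sigma(A)\preceq G+\Sigma(E)\preceq\eta I+\Pi$. ∎

#### 5.3.3 The partitions.

From now on $\mu$ is round, and $\Sigma(\cdot)$ refers to its vector $X$. Consider nested partitions $\mathcal P_0,\dots,\mathcal P_{\ell-1}$ of the support, from coarse to fine. Call a function $a$ with values in $[0,1]$ *$(\delta,\Gamma)$-thin* if, for every $j<\ell$, the cells of $\mathcal P_j$ on which $a$ has mean above $\delta$ have total mass at most $\Gamma\kappa_j/T$.

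**Proposition 12.** *For every mild $\eta$ there is a mild $\delta$ such that the following holds for every $1\le\Gamma=\tilde O(1)$. At cost $O(1)$, the players can agree on nested partitions with two properties.*

1. *The entropy of $\mathcal P_j$ is $\tilde O(\kappa_j)$.*
2. *For any $(\delta,\Gamma)$-thin $a$, Bob can name at cost $\tilde O(D)$ a matrix $\Pi\succeq0$ of trace $\tilde O(D)$ with $\Sigma(a)\preceq\eta I+\Pi$.*

*The computation takes time $\exp(\tilde O(D))$ times a polynomial in the size of the support.*

*Proof.* Let $\eta_*$ be a power of two that is a small constant multiple of $\eta/\log^2(nB)$. We use Proposition 11 with parameter $\eta_*$, and take its $\delta_1\le\eta_*$. Let $D'=\tilde O(D)$ be chosen last.

For a cell $c$, let $\Sigma_c=\mathbb E[XX^\top\mid c]$. For each power of two $b\in[\eta_*,2n]$, let $P_{c,b}$ project onto the eigenvectors of $\Sigma_c$ with eigenvalues in $[b,2b)$. The vector $\xi_{c,b}=\Sigma_c^{-1/2}P_{c,b}X$ is isotropic on $c$, within this eigenspace.

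Put $\tau_j=\kappa_j/n$. Call $c$ *regular at level $j$* if, for every $b$ and with $\tau=b\tau_j$:

- $\xi_{c,b}$ is $\tau$-balanced; and
- a blind run of Proposition 11 on $\xi_{c,b}$, cut off after $\exp(D')$ messages, finds a witness with probability at most $\exp(-D')$.

**Construction.** We obtain $\mathcal P_j$ by refining the previous partition, starting from the trivial one. If some $\xi_{c,b}$ is not balanced, we split $c$ by Proposition 8. Otherwise we search for a witness by making many blind runs.

Suppose a witness $\pi$ is found. Intersect its small eigenspace with the orthogonal complement of its mean. This gives a subspace $U$ with
$$\tau\dim U\ge1+\mathrm{KL}(\pi\,\|\,\mu(\cdot\mid c)),\qquad \mathbb E_\pi|P_U\xi|^2\le(1-\eta'/2)\dim U.$$
We split off $E=\{|P_U\xi|^2\le(1-\eta'/4)\dim U\}$. By Markov's inequality, $\pi(E)\ge\eta'/4$. By (F5), $p=\mu(E\mid c)$ then satisfies $\mathrm{Ent}(p)\le\tilde O(p\tau\dim U)$.

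Each split is proper, so the process ends. With enough blind runs, all final cells are regular with probability at least $0.9$. Bob has the construction repeated until they are.

**Entropy.** The potential $\sum_c\mu(c)\,\mathrm{tr}(\Sigma_c\log\Sigma_c)$ starts at $0$ and never exceeds $n\log(2n)$. Splitting $c$ raises it by $\sum_{c'}\mu(c')\mathcal D(\Sigma_{c'}\|\Sigma_c)$, summed over the two parts.

Let $(\lambda_i,v_i)$ be the eigenpairs of $\mathbb E[\xi_{c,b}\xi_{c,b}^\top\mid c']$. Applying (F3) with $O_i=b\,\Sigma_c^{-1/2}v_iv_i^\top\Sigma_c^{-1/2}$ gives
$$\mathcal D(\Sigma_{c'}\|\Sigma_c)\ge b\sum_i(\sqrt{\lambda_i}-1)^2.$$
For a split of the first kind, the larger part contributes $\Omega(\mu(c)\,b\|N_E\|_F^2)$. For the second kind, $E$ contributes $\Omega(\mu(c)\,pb\,\eta'^2\dim U)$. In both cases the added entropy $\mu(c)\mathrm{Ent}(p)$ is at most $\tilde O(\tau_j)$ times the gain in potential. So $\mathcal P_j$ has entropy $\tilde O(\tau_jn)=\tilde O(\kappa_j)$.

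**Naming $\Pi$.** Put $\delta=\delta_1^{\ell+1}$, and let $\mathcal P_\ell$ be the partition into points. Let $A_j$ be the union of the cells of $\mathcal P_j$ on which $a$ has mean above $\delta_1^{\ell+1-j}$. Then $\mu(A_j)\le\Gamma\kappa_j/T$ for all $j\le\ell$, and $\Sigma(a)\preceq\delta_1I+\Sigma(A_\ell)$.

Fix $j<\ell$. If $c\in\mathcal P_j$ lies outside $A_j$, Markov's inequality gives $m_c:=\mu(A_{j+1}\mid c)\le\delta_1$. So Proposition 11 applies to $\xi_{c,b}$ and the set $A_{j+1}\cap c$. Let $\Pi_{c,b}$ be its output. If the run *fails*, by finding a witness or by being cut off, put $\Pi_{c,b}=P_{c,b}$.

For a random cell $c$, let $W_b=\Sigma_c^{1/2}\Pi_{c,b}\Sigma_c^{1/2}$, and let $W_b=0$ if $c\subseteq A_j$. Then $\|W_b\|\le2b$. Decompose $X$ by the eigenvalue classes of $\Sigma_c$, with one more class for the eigenvalues below $\eta_*$. Cauchy–Schwarz gives
$$\Sigma(A_{j+1})\preceq\Sigma(A_j)+O(\log nB)\Big(2\eta_*I+\sum_b\mathbb EW_b\Big).\tag{4}$$

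For each $b$, draw $\tilde O(b)$ cells with public coins. Bob lists those that need a message, and runs Proposition 11 on them. By (F1), the average $\bar W_b$ satisfies $\mathbb EW_b\preceq2\bar W_b+\eta_*I$, except with probability $1/\mathrm{poly}$. The expected cost is
$$\tilde O(b)\cdot\tilde O\Big(\frac{\mu(A_{j+1})}{b\tau_j}\Big)=\tilde O\Big(\frac{\kappa_{j+1}}{T}\cdot\frac n{\kappa_j}\Big)=\tilde O(D).$$
The runs that do not fail contribute the same order to the expected trace of $\bar W_b$. By regularity and (F5), a run of expected cost $u$ fails with probability at most $(u+2)/D'$. So some run fails with probability $\tilde O(D)/D'$, and we choose $D'$ to make this at most $0.1$.

It remains to describe $\Sigma(A_0)$. Draw $\tilde O(n)$ points from $\mu$, and let Bob list those in $A_0$. Apply (F1) to $W=1_{A_0}XX^\top$, which has norm at most $2n$. The expected cost and trace are $\tilde O(n\mu(A_0))=\tilde O(T)$.

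Summing (4) over $j$ now gives the required $\Pi$ with probability at least $1/2$. Bob repeats until he succeeds. ∎

#### 5.3.4 Descending through the scales.

We need a truncation statement.

**Proposition 13.** *Let $\pi$ be a finitely supported measure on $\mathbb R^d$, and let $f>0$. There is a function $g$ with values in $[0,1]$ such that $\int(1-g)\,d\pi\le f$, and $g(\xi)\xi\xi^\top\preceq(d/f)\int g\,\xi\xi^\top d\pi$ on the support.*

*Proof.* For $A\succ0$, put $g_A(\xi)=\min(1,(d/f)/\xi^\top A^{-1}\xi)$. For $u>0$, the map $A\mapsto uI+\int g_A\xi\xi^\top d\pi$ is monotone, continuous and bounded. Iterating it from $uI$ gives a fixed point $A$. There we have $\int\min(\xi^\top A^{-1}\xi,\,d/f)\,d\pi\le d$, so $g_A<1$ on a set of mass at most $f$. Also $g_A\xi\xi^\top\preceq(d/f)A$. Let $u\to0$ along a subsequence. ∎

*Proof of Lemma 5.* Let $\eta$ be a small constant multiple of $1/\log(2n)$, and take $\delta\le0.1$ from Proposition 12. Let $t^*=\mathrm{poly}$ be a public integer bound on $\log_2\max|Z|$, and let $k_1$ be its number of binary digits. Put
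$$f=\delta/k_1,\qquad\delta_0=f/24,\qquad\Gamma=8k_1/f,\qquad m_j=8\kappa_j/(fT).$$
Build the partitions. If $I(Q;\mathcal P_j)\ge\kappa_j/T$ for some $j$, then Bob names $j$ and Alice sends her cell. This is the first outcome.

Assume now that there is no such $j$. For each $j$, let $\iota_{j,q}=\sum_{c\in\mathcal P_j}(\mu(c,Q=q)-3\mu(c)\mu(Q=q))_+$. We have $(u-3)_+\le u\log u-u+1$ for all $u\ge0$. So every union $U$ of cells of $\mathcal P_j$ satisfies
$$\mu(U,Q=q)\le3\mu(U)\mu(Q=q)+\iota_{j,q},\qquad\sum_q\iota_{j,q}\le\kappa_j/T.\tag{5}$$

The set $L=\{|Z|\ge2\theta\}$ has mass below $\delta_0$, so by (5) its indicator is $(\delta,\Gamma)$-thin. Bob names a matrix $\Pi$ for it. Let $F$ be spanned by the eigenvectors of $\Pi$ with eigenvalues above $\eta$. Then $\dim F=\tilde O(D)$, and $y^\top\Sigma(L)y\le2\eta$ for every unit vector $y\perp F$.

Write $\hat Z=Z/\chi=\hat w\cdot X$. For $0\le t\le t^*$, define
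$$s_t=2^{t^*-t}\cdot2\theta/\sqrt\eta,\qquad L_t=\{|\hat Z|>\sqrt\eta\,s_t\}\subseteq L.$$
For $t\ge1$, let $t'$ be $t$ with its lowest binary $1$ erased. We construct public weights $\omega_t$ with values in $[0,1]$, starting from $\omega_0=1$, that have two properties.

- **(W1)** We have $\omega_t\le\omega_{t'}$ and $\mathbb E_\mu[\omega_{t'}-\omega_t]\le f$. For each $j$, the cells of $\mathcal P_j$ on which $\omega_{t'}-\omega_t$ has mean above $f$ have mass at most $m_j$.
- **(W2)** The energy $\mathcal E_t=\mathbb E_\mu[\omega_t\hat Z^2]$ has expectation at most $s_t^2$ over the messages.

The chain $t,t',t'',\dots$ reaches $0$ within $k_1$ steps. So (W1) implies that $1-\omega_t$ is $(\delta,\Gamma)$-thin and that $\mathbb E_\mu\omega_t\ge0.9$.

**Locating $\hat w$ near a small subspace.** Let $G=\Sigma(\omega_{t-1})$. Proposition 12 applies to $1-\omega_{t-1}$, and it shows that $G$ has only $\tilde O(D)$ eigenvalues below $1/2$. No message is needed for this.

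Hence $P_{F^\perp}G$ has $\tilde O(D)$ singular values below $1/2$. Let $S$ be the public span of the corresponding right singular vectors. Write $\hat w=u+e$, with $u\in S$ and $e\perp S$. For a unit vector $y\perp F$, splitting the expectation over $L$ and its complement gives
$$|y^\top G\hat w|=\big|\mathbb E_\mu[\omega_{t-1}(y\cdot X)\hat Z]\big|\le\sqrt{2\eta\mathcal E_{t-1}}+2\theta.$$
Since $|e|\le2|P_{F^\perp}G\hat w|$, we get
$$|e|^2\le16\eta\,\mathcal E_{t-1}+8\eta s_t^2.\tag{6}$$

**One pass.** Fix $j$. Let $U$ be the whole support, or a union of cells of $\mathcal P_j$ of mass at least $m_j$. Put $\pi=\omega_{t'}1_U\,\mu/\mu(U)$ and $\xi=P_SX$. By (5), $\pi(L_t)\le f/4$.

Bob sends $K=\tilde O(D)$ independent draws. Under the blind law, a draw is a point sampled from $\pi/2$, and it is blank with the remaining probability. Under the true law, points of $L_t$ are also replaced by blanks. Blanks have blind probability at least $1/2$, so the draws cost at most $K\pi(L_t)$.

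Let $\hat\Sigma=\frac2K\sum\xi\xi^\top$, summed over the points sent. Publicly search for a function $g$ with values in $[0,1]$ such that
$$\int g\,\xi\xi^\top d\pi\preceq2\hat\Sigma,\qquad\int(1-g)\,d\pi\le f/2.$$
This semidefinite program is feasible with probability at least $1/2$. To see this, apply Proposition 13, with parameter $f/4$, to $\pi$ restricted to the complement of $L_t$, and then apply (F1). If the program is infeasible, the draws are repeated. This needs no signal, because infeasibility is public.

The pass outputs the weight $g\omega_{t'}1_U$. It satisfies $\mathbb E_\mu[g\omega_{t'}1_U(u\cdot X)^2]\le2\mu(U)\,u^\top\hat\Sigma u$. Summed over the attempts, this has expectation at most
$$4\,\mathbb E_\mu[1_{L_t^c}(u\cdot X)^2]\le8(\eta s_t^2+|e|^2).\tag{7}$$

**The new weight.** For each $j$, begin with $U$ the whole support. After a pass, replace $U$ by the union of its cells on which $(1-g)\omega_{t'}$ has mean above $f$. This at least halves $\mu(U)$. Continue while $\mu(U)\ge m_j$. There are $O(\log2n)$ passes in all.

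Let $\omega_t$ be the maximum of their outputs. Then (W1) holds. By (6) and (7),
$$\mathbb E\,\mathcal E_t\le O(\eta\log2n)\,(\mathbb E\,\mathcal E_{t-1}+s_t^2)\le s_t^2,$$
which is (W2).

**The cost of the descent.** Let $R_1=\mathrm{poly}$ be large. Every $U$ has mass at least $1/n$. So by (W2), the points with $|\hat Z|>R_1s_{t'}$ have expected $\pi$-mass at most $n/R_1^2$. This is negligible even when summed over all passes.

The other points of $L_t$ satisfy $\sqrt\eta\,s_t<|Z|\le\mathrm{poly}\cdot s_{t'}$. Let $I_t$ be the corresponding range of scales. Intervals $[t',t]$ of equal length are disjoint, and there are at most $k_1$ lengths. So each scale lies in $\tilde O(1)$ of the ranges $I_t$. By (5), however the sets $U$ turn out, the sum over all passes of $\mu(Q\in I_t\mid U)$ is at most
$$\tilde O(1)\sum_{j<\ell}\sum_q\big(3\mu(Q=q)+\iota_{j,q}/m_j\big)=\tilde O(1).$$
The whole descent therefore costs $\tilde O(K)=\tilde O(D)$.

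Finally, with probability at least $1/2$ we have $\mathcal E_{t^*}\le8\theta^2/\eta$. Bob has the descent repeated until this holds. Since $\chi\le\mathrm{poly}$, the weight $\omega=\omega_{t^*}$ gives the second outcome. ∎

## 6. Proof of the main theorem via the two main lemmas.

### 6.1 The main protocol.

The protocol proceeds in stages.

1. Make the state round and apply Lemma 5. After the first outcome, start a new stage.
2. After the second outcome, Alice says "keep" with probability $\omega(x)$. If she does not, start a new stage.
3. Repeat the following $O(\log nB)$ times, and then start a new stage. Make the state clean. If it is terminal, Bob ends the protocol. Otherwise apply Lemma 4.

**Proposition 14.** *The main protocol ends in a terminal state and has cost $\tilde O(D)$.*

*Proof.* By the chain rule, all messages together carry $O(\log nB)$ information about $Q$. A stage with the first outcome costs at most $\tilde O(T)$ times the information it carries. So these stages cost $\tilde O(T)$ in total.

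A stage with the second outcome costs $\tilde O(D)$. Consider the event $|Z|\ge\theta$, which has probability at least $\delta_0$. Overall, Alice declines with probability at most $0.1$. If she declines with probability at least $1/2$ on this event, then her answer carries $\Omega(\delta_0)$ information about $Q$.

Otherwise, with probability at least $\delta_0/2$ she keeps and $|Z|\ge\theta$. Step 3 then starts with $\sigma\le\mathrm{poly}\cdot\theta$. Count $\sigma$ as $0$ once the protocol has ended. Cleaning does not raise its expectation, and each repetition multiplies its expectation by at most $1-c$.

A clean state that is not terminal has a point with $|Z|\le\sigma$, so all its points have $|Z|\le3R\sigma$. By Markov's inequality, the probability that $|Z|\ge\theta$ and the protocol survives step 3 is at most $\delta_0/4$. So the protocol ends in this stage with probability at least $\delta_0/4$.

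Hence the expected number of stages with the second outcome is $O(\log(nB)/\delta_0)=\tilde O(1)$. ∎

The expected number of messages is $\mathrm{poly}$, if the coins used to build the partitions count as one message. The cost does not depend on the size of the support.

### 6.2 Finishing the proof of Theorem 3.

**Approximation on a terminal state.** The core of a state has mass at least $1-\epsilon$. On the core, $|Z-\mathbb EZ|\le\sigma\sqrt{n/\epsilon}$. By Jackson's theorem, some polynomial of degree $O(\sqrt n)$ is bounded by $1$ on the core and is within $\epsilon$ of $\mathrm{sign}(Z)$ at all points of the core with $|Z|>\epsilon\sigma$. Let $q$ be this polynomial restricted to the core. In a terminal state, $q$ is within $4\epsilon$ of $\mathrm{sign}(Z)$ in $L_1$.

Put $q=0$ for runs that exceed the cut-off. Under the true laws these have probability at most $\epsilon$.

**Removing the guide.** We use importance sampling, as in [CD18]. Let $f^*=\Phi(\mathrm{sign}Z_1,\dots,\mathrm{sign}Z_k)$ be optimal in $\mathcal F_k$, and extend $\Phi$ multilinearly. Given $x$, run the main protocol independently for each $Z_i$. Let $P_x$ be the law of the tuple $t$ of transcripts, and let $P^0$ be the law of $k$ independent blind runs.

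Put $q_t=\Phi(q_1,\dots,q_k)$, or $q_t=0$ if some run was cut off. Then $|q_t|\le1$ and $\mathbb E_{x\sim\mu}\mathbb E_{t\sim P_x}|q_t(x)-f^*(x)|=O(\epsilon)$.

By Bayes' rule, the likelihood ratio $W_t(x)=dP_x/dP^0$ equals $\prod_i\mu_i(x)/\mu(x)$ times a factor that does not depend on $x$. So $W_tq_t$ lies in the span of the features built from $t$.

For each single protocol, the expected logarithm of its likelihood ratio is $I(x;\text{messages})$ plus the KL divergence between the true and blind laws of the messages. By convexity of KL, this is at most the cost. Hence $\mathbb E_x\mathbb E_{P_x}(\log W)_+\le C_0$ for some $C_0=\tilde O(D)$. So $W>\exp(C_0/\epsilon)$ has probability at most $\epsilon$ under the true laws.

Let $t_1,\dots,t_{N_1}$ be the learner's blind runs, and let $\hat f=\frac1{N_1}\sum_iW_{t_i}q_{t_i}$. The terms with $W>\exp(C_0/\epsilon)$ contribute at most $2\epsilon$ to the expected deviation of $\hat f$ from its mean. Each of the other terms has second moment at most $\exp(C_0/\epsilon)$. Therefore
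$$\mathbb E\|\hat f-f^*\|_{L_1(\mu)}\le O(\epsilon)+\sqrt{\exp(C_0/\epsilon)/N_1}=O(\epsilon).$$

**Regression and generalization.** The function $\hat f$ lies in the span of the features. So the expected $L_1$ loss of the regression on the labeled examples is at most $2\,\mathrm{opt}+O(\epsilon)$. As in [KKMS08], the best threshold has training error at most half of this loss.

The features depend only on $\mu$ and on independent coins. Condition on the features and on the multiset of all $2N_2$ examples with their labels. The division into labeled and unlabeled halves is then still uniformly random. Thresholds of the span have VC dimension $N_1n^{O(\sqrt n)}=\exp(\tilde O(D))$. For a suitable $N_2$, the errors on the two halves therefore differ by at most $\epsilon$ in expectation.

By symmetry, the expected error on the point being classified equals the expected error on the unlabeled half. It is thus at most $\mathrm{opt}+O(\epsilon)$. By Markov's inequality, a hypothesis has error $\mathrm{opt}+O(\epsilon)$ with probability $\Omega(\epsilon)$. Taking the best of $O(1)$ hypotheses raises this probability to $0.9$.

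The run-time is $\exp(\tilde O(D))$. Rescaling $\epsilon$, and decreasing $\alpha$ to absorb the powers of $\log n$, proves Theorem 3. ∎
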